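\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}
\usepackage{enumitem}

\newcommand{\BB}{\mathbb{B}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\gain}{\mathrm{gain}}
\newcommand{\dist}[1]{|#1|_{\mathbb{T}}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{defn}{Definition}

\begin{document}

\title{Computing the Discrete Fourier Transform with bounded noise gain for every known frequency support}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the computation of the Discrete Fourier Transform (DFT) of a length-$N$ signal whose frequency support is a known set of size $k$. When $N$ is a power of $2$ and the support is spectral, $k$ samples and $O(k\log k)$ operations are known to suffice, and errors in the samples are not amplified. We show that every support, at every length, comes close to this. For each fixed $\varepsilon>0$, the DFT can be computed exactly from at most $(1+\varepsilon)k$ samples in $O(k\log^4k)$ operations, by a linear map that amplifies arbitrary errors in the samples by at most a constant. This constant depends only on $\varepsilon$, and our bound for it is exponential in a power of $1/\varepsilon$. Arithmetic is exact, and precomputation depending on the support is not counted. The main ingredient is an energy inequality showing that every subset of $\Z_N$ has a dilate that is evenly spread down to the scale $1/k$.
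\end{abstract}

\section{Introduction}\label{sec:intro}

The Discrete Fourier Transform (DFT) of a signal $x\in\CC^N$ is $\F x$, where
\[
\F=\big(e(-mn/N)\big)_{m,n\in\Z_N},\qquad e(\theta)=e^{2\pi i\theta}.
\]
The Fast Fourier Transform (FFT) computes it in $O(N\log N)$ operations. Suppose we know in advance that $\F x$ vanishes outside a set $\JJ\subseteq\Z_N$ of size $k$. Such signals form a space $\BB^\JJ$, and they can be written as
\begin{equation}\label{eq:signal}
x(t)=\sum_{f\in\JJ}c_f\,e(ft/N),\qquad c=\tfrac1N(\F x)_\JJ .
\end{equation}
The samples of $x$ on a set $\II$ are $x_\II=E(\II,\JJ)c$, where $E(\II,\JJ)=(e(ft/N))_{t\in\II,f\in\JJ}$.

Reddy, Prabhu Tej, Siripuram and Osgood \cite{source} asked how fast $c$ can be computed from samples of $x$. They gave an algorithm for the case where $N$ is a power of $2$ and $\JJ$ is \emph{spectral}, which means that some square matrix $E(\II,\JJ)$ is unitary up to scaling. Their algorithm has three good properties at once. It reads only $k$ samples, it takes $O(k\log k)$ operations, and it does not amplify errors in the samples. We measure the last property as follows.

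\begin{defn}
An \emph{exact decoder} for $\JJ$ on a set $\II\subseteq\Z_N$ is a matrix $D$ with $D\,E(\II,\JJ)=\Id$. Its \emph{noise gain} is
\[
\gain(D)=|\II|\,\|D\|^2,
\]
where $\|D\|$ is the operator norm.
\end{defn}

If the samples are perturbed by any vector $w$, the mean square error of the reconstructed signal on $\Z_N$ is $\|Dw\|^2$. This is at most $\gain(D)$ times the mean square of $w$. The gain is always at least $1$, and gain $1$ with $k$ samples is possible exactly when $\JJ$ is spectral.

Spectral sets are very special. For a general support, the known fast exact decoders have unbounded gain, and the known exact decoders with bounded gain are dense matrices.

\begin{problem}\label{prob}
Does every support $\JJ\subseteq\Z_N$ have an exact decoder that reads about $k$ samples, has bounded noise gain, and takes a nearly linear number of operations?
\end{problem}

We show that it does. For every $\varepsilon>0$, every $N$ and every $\JJ$, there is an exact decoder on at most $(1+\varepsilon)k$ samples, with gain bounded in terms of $\varepsilon$ alone, that takes $O_\varepsilon(k\log^4k)$ operations\footnote{We count exact complex additions and multiplications by constants. The sample positions and the constants may depend on $N$, $\JJ$ and $\varepsilon$, and the cost of finding them is not counted. A subscript on $O(\cdot)$ lists the parameters on which the implied constant depends. Without a subscript the constant is absolute.}. None of these bounds depends on $N$ or on its factorization. We do not reach $O(k\log k)$ operations.

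Section~\ref{sec:related} compares this with earlier work. Section~\ref{sec:prelim} explains why the simplest approach fails and lists the known facts that we use. Section~\ref{sec:main} states the main result (Theorem~\ref{thm:main}) and describes the decoder. Section~\ref{sec:proofs} contains the proofs.

\section{Motivations and connections to earlier work}\label{sec:related}

The work \cite{source} was continued in \cite{structured}, which obtains $O(k\log k)$ operations for further structured and random families of supports, and in \cite{stability}, which takes up the stability of such algorithms. For an arbitrary support, $k$ consecutive samples give a Vandermonde system. It can be solved in $O(k\log^2k)$ operations by fast polynomial arithmetic \cite{BM,BLS}, and the recent $o(n\log n)$ algorithm for the DFT \cite{openai} lowers the power of the logarithm slightly. However, such systems can be exponentially ill conditioned \cite{SU}.

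The existence of good sampling sets is well understood. The sparsification theorem of Batson, Spielman and Srivastava \cite{BSS} gives, for every $\JJ$, a set of about $(1+\varepsilon)k$ samples on which least squares has gain polynomial in $1/\varepsilon$. See \cite{NOU,BSU,BvV} for results of this kind and their continuous versions. In the continuous setting, some spectra admit no Riesz basis of exponentials \cite{KNO}. The sampling sets found by sparsification have no known structure, and applying the decoder takes order $k^2$ operations. We know of no earlier subquadratic exact decoder with bounded gain for all supports, even with $O(k)$ samples. Table~\ref{tab} summarizes the comparison.

\begin{table}[ht]
\caption{Exact decoders for a known support, with $\varepsilon$ fixed}\label{tab}
\centering
\setlength{\tabcolsep}{3.5pt}
\begin{tabular}{l|c|c|c|c}
 & supports & samples & gain & operations\\
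\hline
\cite{source} & spectral, $N=2^n$ & $k$ & $1$ & $O(k\log k)$\\
\cite{BM,BLS} & all & $k$ & unbounded & $O(k\log^2k)$\\
\cite{BSS,BSU} & all & $(1+\varepsilon)k$ & $O(1)$ & $O(k^2)$\\
Theorem~\ref{thm:main} & all & $(1+\varepsilon)k$ & $O(1)$ & $O(k\log^4k)$
\end{tabular}
\end{table}

Sparse FFT algorithms such as \cite{HIKP} dilate the frequencies at random, separate them with a window, and subtract what has been found. We use all three ideas. The closest result in that literature is Kapralov's \cite{Kap}. For $N$ a power of $2$, it estimates the coefficients on a given set of size $k$ from $O(k)$ samples in time $k\log^{O(1)}N$, and it needs no precomputation. Its output is approximate, it assumes a polynomial dynamic range, and its guarantee holds with constant probability for each fixed signal. Our decoder is a single fixed matrix. It is exact on $\BB^\JJ$, and its error bound holds for all perturbations.

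To use only $(1+\varepsilon)k$ samples, we need a dilate of $\JJ$ whose local density is almost constant. Evenly spread dilates were studied by Alon and Peres \cite{AP}. For prime $N$, a routine second moment calculation gives what we need. For general $N$, the usual bound on the probability that two frequencies collide loses a factor of $\log\log k$, and Theorem~\ref{thm:dilation} removes this loss on average over pairs. When $\JJ/N$ is a union of complete sets of reduced fractions, that theorem bounds the overlaps of intervals of one common length around these fractions. Bounds of this kind, with varying lengths, are central to the proof of the Duffin--Schaeffer conjecture \cite{KM,KMY}. We need arbitrary sets, and we use a different argument. It is modelled on the use of logarithmic energy in the equidistribution of algebraic numbers \cite{FRL}, with a Riesz kernel in place of the logarithm.

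\section{Preliminary observations}\label{sec:prelim}

Write $\dist{\theta}$ for the distance from $\theta$ to the nearest integer, and $\|\cdot\|_F$ for the Frobenius norm. Along a progression, the signal \eqref{eq:signal} has the samples
\[
x(b+aj)=\sum_{f\in\JJ}c_f\,e(bf/N)\,z_f^{\,j},
\]
where $z_f=e(\theta_f)$ and $\theta_f=af/N$. We call the points $\theta_f$ of the circle the \emph{nodes}. They are distinct when $a$ is a unit modulo $N$. A progression thus gives a Vandermonde matrix times a diagonal matrix, and so it allows fast arithmetic.

A single progression cannot solve Problem~\ref{prob}. Take a set $\JJ$ of size $k=O(\sqrt N)$ with $\JJ-\JJ=\Z_N$. For every step $a$, two of the nodes are within $1/N$ of each other. Some combination of the two corresponding exponentials, with coefficients of modulus $1$, is then $O(k/N)$ on $O(k)$ successive terms of the progression. So any exact decoder on these terms has gain $\Omega(k^2)$.

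Our second observation is that exactness and stability can be obtained separately. Let $E=E(\II,\JJ)$, let $L$ be an exact decoder, and let $R$ be any matrix of the same shape. Put
\begin{equation}\label{eq:correct}
D=L+R(\Id-EL)=R+(\Id-RE)L .
\end{equation}
This is one step of iterative refinement. The first form shows that $DE=\Id$. The second shows that
\begin{equation}\label{eq:correctnorm}
\|D\|\le\|R\|+\|\Id-RE\|\,\|L\| .
\end{equation}
It is therefore enough to find an exact decoder $L$ of polynomial norm and an accurate approximate decoder $R$ of small norm. Each of them needs at least $k$ samples, so they must share nearly all their samples.

We use the following known facts. In the first two, $V=(z_f^j)$ has rows $0\le j<n$ with $n=O(k)$, and at most $k$ columns.

\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item\label{f:exact} Both $V$ and $V^T$ can be applied exactly in $O(k\log^2k)$ operations \cite{BM,BLS}.

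\item\label{f:nufft} If all $|z_f|=1$ and $0<\delta<1$, there is a matrix $\tilde V$ with $\|\tilde V-V\|\le\delta$ such that $\tilde V$ and $\tilde V^*$ can be applied in $O(k\log(k/\delta))$ operations. This is the nonuniform FFT \cite{DR}, combined with transposition \cite{BLS}.

\item\label{f:sieve} If the points $\theta_f$ are at mutual distance at least $\gamma$ on the circle, then for $V=(e(j\theta_f))_{0\le j<n,\,f}$ and all $u$,
\[
(n-\gamma^{-1})\|u\|^2\le\|Vu\|^2\le(n+\gamma^{-1})\|u\|^2 .
\]
This is the two-sided large sieve inequality \cite{MV}.

\item\label{f:chernoff} Let $X_i$ be independent positive semidefinite $k\times k$ matrices with $\|X_i\|\le\Lambda$ and $\sum_i\EE X_i\succeq\mu\,\Id$. Then $\sum_iX_i\succeq\frac\mu2\Id$, except with probability at most $ke^{-\mu/(8\Lambda)}$ \cite{Tropp}.

\item\label{f:dual} Let $W,U\subseteq\mathbb R^n$ be nonzero subspaces, and let $m$ be an integer with $\dim W<m\le n$. There is a nonnegative diagonal matrix $S$ with at most $m$ nonzero entries such that
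\begin{align*}
\|Sy\|&\ge\big(1-\sqrt{(\dim W)/m}\big)\|y\| &&(y\in W),\\
\|Sy\|&\le\big(1+\sqrt{(\dim U)/m}\big)\|y\| &&(y\in U).
\end{align*}
This is the dual set spectral sparsification lemma of \cite{BDM}, which extends \cite{BSS}.
\end{enumerate}

\section{Main result}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $0<\varepsilon\le1$, let $N$ be any positive integer, and let $\JJ\subseteq\Z_N$ have size $k\ge2$. There are a set $\II\subseteq\Z_N$ and an exact decoder $D$ for $\JJ$ on $\II$ such that
\begin{enumerate}
\item $|\II|\le(1+\varepsilon)k$;
\item $\gain(D)\le C(\varepsilon)$, where $C(\varepsilon)=\exp(O(\varepsilon^{-14}))$;
\item $D$ can be applied in $O_\varepsilon(k\log^4k)$ exact operations, using precomputed constants.
\end{enumerate}
\end{theorem}

The same decoder can be used when the assumed support is only approximately correct.

\begin{corollary}\label{cor}
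Let $x\in\CC^N$ be arbitrary and put $c=\F x/N$. Choose $b\in\Z_N$ uniformly, and let $\tilde c_f=e(-bf/N)(Dx_{\II+b})_f$ for $f\in\JJ$. Then
\[
\EE\,\|\tilde c-c_\JJ\|^2\le C(\varepsilon)\sum_{f\notin\JJ}|c_f|^2 .
\]
\end{corollary}

To explain the construction, put $H(t)=\sum_{f\in\JJ}e(ft/N)$. A square matrix $E(\II,\JJ)$ is unitary up to scaling exactly when $H$ vanishes on the nonzero differences of $\II$ \cite{source}. For a general support, $H$ may have no zeros at all. We look instead for a long progression on which it is small.

For real $M>0$, consider the Fej\'er kernel
\begin{align}
\Phi_M(\theta)&=\sum_{m\in\Z}\Big(1-\frac{|m|}M\Big)_+e(m\theta)\nonumber\\
&=M\sum_{n\in\Z}\Big(\frac{\sin\pi M(\theta+n)}{\pi M(\theta+n)}\Big)^2 .\label{eq:fejer}
\end{align}
For a unit $a$ modulo $N$, let
\begin{align*}
P_a(M)&=\sum_{f,g\in\JJ}\Phi_M\big(a(f-g)/N\big)\\
&=\sum_{m\in\Z}\Big(1-\frac{|m|}M\Big)_+|H(am)|^2 .
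\end{align*}
This measures how much the nodes cluster at the scale $1/M$. The term $m=0$ gives $P_a(M)\ge k^2$, and the terms $f=g$ give $P_a(M)\ge k\Phi_M(0)$. Hence the excess
\[
\Delta_a(M)=P_a(M)-\max\{k^2,\,k\Phi_M(0)\}
\]
is nonnegative. The next theorem bounds it at all scales together.

\begin{theorem}\label{thm:dilation}
Let $\JJ\subseteq\Z_N$ have size $k\ge1$, let $a$ be a uniformly random unit modulo $N$, and let $0<s<1$. Then
\[
\EE\int_0^\infty\Delta_a(M)\,\frac{dM}{M^{1+s}}\le\frac{k^{2-s}}{s(1-s)} .
\]
\end{theorem}

It follows that one progression, barely longer than the size of the support, stably determines \emph{most} of the coefficients. This holds whatever the sizes of the remaining coefficients.

\begin{lemma}\label{lem:one}
For $0<\eta\le1/2$ there are numbers $k_0=O(\eta^{-15})$ and $\Gamma=\exp(O(\eta^{-14}))$, with $k_0\ge\max\{16,1/\eta\}$, such that the following holds. For every nonempty $\KK\subseteq\Z_N$ there are a list $T$ of at most $(1+\eta)|\KK|$ positions, a set $\KK'\subseteq\KK$ with $|\KK\setminus\KK'|\le\eta|\KK|$, and a matrix $A$ with
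\[
A\,E(T,\KK)\,c=c_{\KK'}\ \text{ for all }c,\qquad |T|\,\|A\|^2\le\Gamma .
\]
If $|\KK|<k_0$, then $\KK'=\KK$. If $|\KK|\ge k_0$, then $T=(0,a,\dots,(n-1)a)$ with $a$ a unit and $n>|\KK|$, and $A$ can be applied in $O(|\KK|\log^2|\KK|)$ operations.
\end{lemma}

In the next two lemmas we assume that $\eta\le1/312$, $k\ge k_0$ and $N>(1+\eta)k$. Let $\II_0$ be the progression that Lemma~\ref{lem:one} gives for $\KK=\JJ$. Its terms are distinct, and they are the samples shared by $L$ and $R$.

Repeating Lemma~\ref{lem:one} on the coefficients that are left gives the exact decoder.

\begin{lemma}\label{lem:exact}
There are a set $\II_L\supseteq\II_0$ with $|\II_L|\le(1+4\eta)k$ and an exact decoder $L$ for $\JJ$ on $\II_L$, with $\|L\|\le k^{O_\eta(1)}$, that can be applied in $O_\eta(k\log^3k)$ operations.
\end{lemma}

The later rounds of $L$ use few samples, so we cannot bound its gain by a constant. For the stable decoder we treat all the leftover coefficients together. We take $O(\log k\log\log k)$ random progressions and keep only $O(\eta k)$ of their terms, chosen by \ref{f:dual}. The kept terms have no pattern, but multiplication is still fast because they lie in few progressions.

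\begin{lemma}\label{lem:stable}
For every $0<\delta<1$ there are a set $\II_R\supseteq\II_0$ with $|\II_R\setminus\II_0|\le308\eta k$ and a matrix $R$ with
\[
\|R\,E(\II_R,\JJ)-\Id\|\le\delta,\qquad\|R\|^2=O\big(\Gamma/(\eta^2k)\big).
\]
Both $R$ and $E(\II_R,\JJ)$ can be applied in $O_\eta(k\log^2k\,\log^2(k/\delta))$ operations.
\end{lemma}

The decoder of Theorem~\ref{thm:main} is \eqref{eq:correct}. It runs as follows.
\begin{enumerate}
\item Apply $L$ to the samples to get a first estimate of $c$.
\item Evaluate the corresponding signal on $\II_R$ and subtract it from the samples there.
\item Apply $R$ to the difference and add the result to the first estimate.
\end{enumerate}
Without noise, the difference in step 2 is zero. With noise, step 3 cancels the amplification caused by step 1.

The noise gain concerns errors in the samples, and we make no claim about rounding errors inside the computation. We do not know whether $O(k\log k)$ operations suffice for every support, or whether a fast exact decoder can have $C(\varepsilon)$ polynomial in $1/\varepsilon$.

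\section{Proofs}\label{sec:proofs}

We first record some properties of $\Phi_M$. By \eqref{eq:fejer}, it is nonnegative, it satisfies $M\le\Phi_M(0)\le M+1$, and
\begin{equation}\label{eq:peak}
\Phi_M(\theta)\ge4M/\pi^2\quad\text{if }\dist\theta\le1/(2M).
\end{equation}
For an integer $d\ge1$ we have $d\,\Phi_d(\theta)=|\sum_{0\le j<d}e(j\theta)|^2$.

If $f-g$ has order $q$ in $\Z_N$ and $a$ is a uniformly random unit, then $a(f-g)/N$ is uniform on the $\varphi(q)$ reduced fractions with denominator $q$. This is because the units modulo $N$ map onto the units modulo $q$.

\subsection{Proof of Theorem~\ref{thm:dilation}}

Fix $f\ne g$, and let $q>1$ be the order of $f-g$. Let $c_q(m)=\sum_{d\mid(q,m)}d\,\mu(q/d)$ be the Ramanujan sum. Then
\[
\EE\,\Phi_M\Big(\frac{a(f-g)}N\Big)-1=\frac2{\varphi(q)}\sum_{m\ge1}\Big(1-\frac mM\Big)_+c_q(m).
\]
Call the last sum $\sigma_q(M)$. It vanishes for $M\le1$. It is bounded, since it is an average of partial sums of $c_q$, which is periodic with mean zero. So $\int_0^\infty\sigma_q(M)M^{-1-s}dM$ is analytic for $\operatorname{Re}s>0$. For $\operatorname{Re}s>1$, integration term by term gives
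\begin{align*}
\int_0^\infty\sigma_q(M)\frac{dM}{M^{1+s}}&=\frac1{s(s+1)}\sum_{m\ge1}\frac{c_q(m)}{m^s}\\
&=\frac{\zeta(s)\,q^{1-s}}{s(s+1)}\prod_{p\mid q}\big(1-p^{s-1}\big),
\end{align*}
where the product is over primes. By analytic continuation, the integral equals the last expression for $0<s<1$ as well. There $\zeta(s)<0$ and every other factor is positive, so the integral is negative. Summing over pairs, we find that
\[
Q_a(M)=\sum_{f\ne g}\big(\Phi_M(a(f-g)/N)-1\big)
\]
satisfies
\begin{equation}\label{eq:negative}
\EE\int_0^\infty Q_a(M)\,\frac{dM}{M^{1+s}}\le0 .
\end{equation}

Now $P_a(M)=Q_a(M)+k\Phi_M(0)+k^2-k$. Hence
\begin{align*}
\Delta_a(M)&=Q_a(M)+\min\{k^2,k\Phi_M(0)\}-k\\
&\le Q_a(M)+k\min\{k,M\}.
\end{align*}
The integral of $k\min\{k,M\}M^{-1-s}$ over $M>0$ is $k^{2-s}/(s(1-s))$. Together with \eqref{eq:negative}, this proves the theorem.\hfill$\blacksquare$

\smallskip
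We need only $s=1/2$. Put $\Theta(a)=\int_0^\infty\Delta_a(M)M^{-3/2}dM$, so that $\EE\,\Theta(a)\le4k^{3/2}$. We draw two consequences.

First, $P_a$ is nondecreasing. For $M\le M'\le4M$ we therefore have
\[
P_a(M)-k^2\le P_a(M')-k^2\le\Delta_a(M')+4kM .
\]
Integrating against $M'^{-3/2}dM'$ over this range gives
\begin{equation}\label{eq:coarse}
P_a(M)-k^2\le\sqrt M\,\Theta(a)+4kM\qquad(M>0).
\end{equation}

Second, let $\rho\le1/(8k)$, and let $\nu_a(\rho)$ count the ordered pairs $f\ne g$ with $\dist{\theta_f-\theta_g}\le\rho$. For $1/(8\rho)\le M\le1/(2\rho)$ we have $\Phi_M(0)\ge k$, so $\Delta_a(M)$ is the sum of the terms $f\ne g$ of $P_a(M)$. By \eqref{eq:peak} it is at least $4M\nu_a(\rho)/\pi^2$. Integrating over this range gives
\begin{equation}\label{eq:fine}
\nu_a(\rho)\le\tfrac{\pi^2}4\sqrt{2\rho}\;\Theta(a).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:one}}

In this proof $k=|\KK|$, and $H$, $P_a$, $\Theta$ refer to $\KK$. Let $p\ge8$ be an integer and put $k_0=p^{15}$. We prove the lemma with $O(1/p)$ in place of $\eta$ and with $\Gamma=\exp(O(p^{14}))$. Taking $p=\lceil C/\eta\rceil$ for a large absolute constant $C$ then gives the statement.

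Suppose that $k<k_0$. Choose $T$ of size $k$ to maximize $|\det E(T,\KK)|$, and let $A=E(T,\KK)^{-1}$. By Cramer's rule, every row of $E(\Z_N,\KK)$ is a combination of the rows in $T$ with coefficients of modulus at most $1$. So $|x(t)|^2\le k\|x_T\|^2$ for all $x\in\BB^\KK$ and all $t$. Averaging over $t$ gives $\|A\|^2\le k$, and hence $|T|\,\|A\|^2\le k_0^2$.

From now on $k\ge k_0$. Fix a unit $a$ with $\Theta(a)\le4k^{3/2}$. For most $f$ we construct a bounded polynomial of degree $(1+O(1/p))k$ that equals $1$ at $z_f$ and vanishes at every other $z_g$. Bounds on polynomials always refer to the unit circle. Steps 3 and 4 follow the classical method for Ingham-type inequalities \cite{KL}.

\smallskip\noindent\emph{Step 1: few nodes overflow.}
Put $\kappa=p^{12}$ and $B=p\lceil k/(p\kappa)\rceil$. Then $k/\kappa\le B\le k/\kappa+p\le2k/\kappa$. The number of nodes in a uniformly placed arc of length $1/B$ has mean $k/B\le\kappa$. By Parseval's identity, its variance is at most
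\[
\sum_{m\ne0}|H(am)|^2\min\{B^{-2},m^{-2}\}.
\]
By \eqref{eq:coarse},
\begin{align*}
\sum_{0<|m|\le M}|H(am)|^2&\le2\big(P_a(2M)-k^2\big)\\
&=O(k^{3/2}\sqrt M+kM).
\end{align*}
Summing over $M=B,2B,4B,\dots$ shows that the variance is $O(\kappa^{3/2})$. So the expected number of nodes in the arc beyond the first $\kappa$ is $O(\kappa^{3/4})$.

Cut the circle into $B$ equal half-open arcs, and number the nodes within each arc. Call a node \emph{overflowing} if its number exceeds $\kappa$. For a suitable rotation of the arcs, the number of overflowing nodes is
\[
m_0=O(B\kappa^{3/4})=O(k/p^3).
\]

\smallskip\noindent\emph{Step 2: the set $\KK'$.}
Let $d=\lceil k/p\rceil$ and $v(z)=(1,z,\dots,z^{d-1})^T$. Let $V_d$ have the columns $v(z_f)$, $f\in\KK$. Let $\Pi$ be the orthogonal projection onto the span of the columns of the overflowing nodes. By \eqref{eq:coarse},
\[
\|V_dV_d^*\|_F^2=\|V_d^*V_d\|_F^2=d\,P_a(d)\le9dk^2 .
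\]
Since $\|\Pi\|_F^2\le m_0$, the Cauchy--Schwarz inequality gives
\[
\sum_{f\in\KK}\|\Pi v(z_f)\|^2=\operatorname{tr}(\Pi V_dV_d^*)\le3k\sqrt{m_0d}.
\]
Put $\rho=1/(p^2k)$. Let $\KK'$ consist of those $f$ for which
\begin{enumerate}[label=(\alph*)]
\item $\|\Pi v(z_f)\|^2\le d/2$, and
\item $\dist{\theta_f-\theta_g}>\rho$ for every $g\in\KK\setminus\{f\}$.
\end{enumerate}
Condition (a) fails for at most $6k\sqrt{m_0/d}=O(k/p)$ frequencies. By \eqref{eq:fine}, condition (b) fails for $O(k/p)$ frequencies. Thus $|\KK\setminus\KK'|=O(k/p)$.

Fix $f\in\KK'$ and let $u=(\Id-\Pi)v(z_f)$. By (a), $\|u\|^2\ge d/2$. The polynomial $u^*v(z)/\|u\|^2$ has degree less than $d$ and is bounded by $\sqrt2$. It equals $1$ at $z_f$ and vanishes at every overflowing node.

\smallskip\noindent\emph{Step 3: the other nodes.}
Sort the nodes that do not overflow into $p\kappa$ classes, according to their number and to the index of their arc modulo $p$. Since $p$ divides $B$, two nodes in one class are at distance at least $\gamma=(p-1)/B$. Put $\ell=\lceil1/(p\gamma)\rceil$. As $B\ge p^3$, we have
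\[\ell\gamma\le\tfrac12,\qquad\frac k{p^2\kappa}\le\ell\le\frac k{\kappa p(p-1)}+2 .
\]

Fix a class, and remove $\theta_f$ from it if it is present. At most two of the remaining nodes are at distance less than $\gamma$ from $\theta_f$. Call these \emph{near} and the rest \emph{far}.

Apply \ref{f:sieve} to $\theta_f$ and the far nodes, with $(p+1)\ell$ rows. The lower bound there is at least $\ell$. So there is a polynomial with $(p+1)\ell$ coefficients, whose coefficient vector has squared norm at most $1/\ell$, that equals $1$ at $z_f$ and vanishes at the far nodes. It is bounded by $\sqrt{p+1}$.

For each near node $\theta_g$, multiply it by $(z^\ell-z_g^\ell)/(z_f^\ell-z_g^\ell)$. By (b) and $\ell\gamma\le1/2$, the denominator has modulus at least $4\ell\rho\ge4p^{-16}$. We obtain a polynomial of degree at most $(p+3)\ell$, bounded by $p^{33}$, that equals $1$ at $z_f$ and vanishes on the rest of the class.

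Now multiply the polynomials of all the classes and the one from Step 2. The product equals $1$ at $z_f$ and $0$ at every other $z_g$. It is bounded by $\Gamma_1=\sqrt2\,p^{33p^{13}}$. Its degree is at most
\[
k\,\frac{p+3}{p-1}+2p\kappa(p+3)+d=(1+O(1/p))k,
\]
where we used $k\ge p^{15}$.

\smallskip\noindent\emph{Step 4: the operator norm.}
Multiply this product by $\big(d^{-1}\sum_{0\le j<d}(z/z_f)^j\big)^2$ and call the result $q_f$. It takes the same values at the nodes, and
\[
|q_f(e(\theta))|\le\Gamma_1\psi_f(\theta),\qquad\psi_f(\theta)=\Phi_d(\theta-\theta_f)/d .
\]
We have $\int_0^1\psi_f=1/d$. The nodes of $\KK'$ are $\rho$-separated, so the upper bound in \ref{f:sieve}, applied to the adjoint matrix, gives
\[
\sum_{f\in\KK'}\psi_f(\theta)=\frac1{d^2}\sum_{f\in\KK'}|v(z_f)^*v(e(\theta))|^2\le1+p^3 .
\]
For any scalars $y_f$, the Cauchy--Schwarz inequality now yields
\begin{equation}\label{eq:biorth}
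\int_0^1\Big|\sum_{f\in\KK'}y_fq_f(e(\theta))\Big|^2d\theta\le\frac{\Gamma_1^2(1+p^3)}d\,\|y\|^2 .
\end{equation}

Choose $n=(1+O(1/p))k$ larger than $k$ and than every $\deg q_f$. Put $T=(0,a,\dots,(n-1)a)$ and $V=E(T,\KK)=(z_f^j)$. Let the rows of $A_0$ be the coefficient vectors of the $q_f$. Then $A_0Vc=c_{\KK'}$, and \eqref{eq:biorth} gives $n\|A_0\|^2\le\exp(O(p^{14}))$.

Finally let $A=A_0VV^+$, where $V^+$ is the pseudoinverse. Then $AV=A_0V$ and $\|A\|\le\|A_0\|$. Moreover, $A$ consists of the rows of $V^+$ indexed by $\KK'$.

\smallskip\noindent\emph{Step 5: applying $V^+$.}
This is a displacement rank argument \cite{KKM}. Identify polynomials with their coefficient vectors. Let $\mathcal N_j$ be the space of polynomials of degree less than $j$ that vanish at all $z_g$. Its dimension is $j-k$ for $j\ge k$.

Row $f$ of $V^+$ is a polynomial $r_f$ of degree less than $n$. It equals $1$ at $z_f$, vanishes at the other $z_g$, and is orthogonal to $\mathcal N_n$. Both $\mathcal N_{n-1}$ and $z\mathcal N_{n-1}$ lie in $\mathcal N_n$. Hence $(z-z_f)r_f$ lies in the orthogonal complement of $z\mathcal N_{n-1}$ in $\mathcal N_{n+1}$.

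This complement has dimension $2$ and does not depend on $f$. If $u,u'$ is a basis of it, then
\[
r_f=\frac{\alpha_fu+\alpha'_fu'}{z-z_f}
\]
for some constants $\alpha_f,\alpha'_f$. Since $u(z_f)=0$, the coefficient of $z^j$ in $u/(z-z_f)$ is $\sum_{l\ge0}u_{j+l+1}z_f^l$. The same holds for $u'$. Therefore
\[
V^+=\operatorname{diag}(\alpha)\,V^T\mathsf H+\operatorname{diag}(\alpha')\,V^T\mathsf H',
\]
with the Hankel matrices $\mathsf H=(u_{j+l+1})_{l,j}$ and $\mathsf H'=(u'_{j+l+1})_{l,j}$. By the FFT and \ref{f:exact}, this takes $O(k\log^2k)$ operations to apply.\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:exact}}

Put $\KK_0=\JJ$. While $\KK_j$ is nonempty, let $T_j,\KK_j',A_j$ be given by Lemma~\ref{lem:one}, and put $\KK_{j+1}=\KK_j\setminus\KK_j'$. Then $|\KK_j|\le\eta^jk$. There are at most $1+\log_2k$ rounds, and
\[
\sum_j|T_j|\le\frac{1+\eta}{1-\eta}\,k\le(1+4\eta)k .
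\]

Round $j$ reads the samples on a translate $T_j+b_j$. It subtracts the contribution of the coefficients on $\JJ\setminus\KK_j$, which are already known. It then applies $A_j$ and multiplies entry $f$ by $e(-b_jf/N)$. For any choice of the $b_j$, this returns the coefficients on $\KK_j'$ exactly. By \ref{f:exact}, a round takes $O(k\log^2k)$ operations, except that the last may take $O(k_0k)$.

We choose the $b_j$ to control the norm, starting with $b_0=0$. For the moment, regard all entries of the lists as separate inputs. Let $L_j$ be the matrix computed by the rounds before $j$, so that $L_0$ is empty. Its rows $l_g$ are indexed by $g\in\JJ\setminus\KK_j$. With $v_g=(e(gt/N))_{t\in T_j}$, we have
\begin{multline*}
\|L_{j+1}\|_F^2=\|L_j\|_F^2+\|A_j\|_F^2\\
+\Big\|\sum_ge(b_jg/N)\,(A_jv_g)\,l_g\Big\|_F^2 .
\end{multline*}
The average of the last term over $b_j\in\Z_N$ is $\sum_g\|A_jv_g\|^2\|l_g\|^2$. Both $\|A_jv_g\|^2$ and $\|A_j\|_F^2$ are at most $|T_j|\,\|A_j\|^2\le\Gamma$. So some $b_j$ gives
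\[
1+\|L_{j+1}\|_F^2\le(1+\Gamma)\big(1+\|L_j\|_F^2\big).
\]
After the last round, the squared norm is at most $(1+\Gamma)^{1+\log_2k}$. Let $\II_L$ be the set of all positions read. Identifying repeated positions multiplies the squared norm by at most $\sum_j|T_j|\le2k$.\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:stable}}

\noindent\emph{Step 1: one windowed progression.}
Define numbers $w_j\in[0,1]$ by
\[
\Big(\frac1k\sum_{0\le j<k}z^j\Big)^2=\frac1k\sum_{0\le j<2k}w_jz^j .
\]
Let $a$ be a uniformly random unit, and let $b\in\Z_N$ be uniform and independent of $a$. For each \emph{bin} $\beta\in\{0,\frac1{2k},\dots,\frac{2k-1}{2k}\}$ put
\[
(Gc)_\beta=\frac1k\sum_{0\le j<2k}w_j\,x(b+aj)\,e(-j\beta).
\]
The entries of $G$ have modulus $\psi(\theta_f-\beta)$, where $\psi=\Phi_k/k$. Note that $\sum_\beta\psi(\theta-\beta)=2$ for all $\theta$.

Define the \emph{load} of a bin by $\ell(\beta)=\sum_{f\in\JJ}\psi(\theta_f-\beta)$. It depends on $a$ but not on $b$. By the Cauchy--Schwarz inequality,
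\begin{equation}\label{eq:schur}
|(Gc)_\beta|^2\le\ell(\beta)\sum_f\psi(\theta_f-\beta)|c_f|^2 .
\end{equation}
Parseval's identity on the bins gives $\sum_\beta\ell(\beta)^2\le2P_a(k)/k$. By \eqref{eq:coarse},
\begin{equation}\label{eq:loads}
\EE\sum_\beta\ell(\beta)^2\le18k .
\end{equation}

We also need a bound for each single frequency, and here we can afford to lose the factor $\lambda=\log\log k$. We claim that
\begin{equation}\label{eq:collision}
\Pr\big[\dist{\theta_f-\theta_g}\le\rho\big]=O(\lambda\rho)\qquad(f\ne g,\ \rho\ge1/k).
\end{equation}
Let $q$ be the order of $f-g$. If $q\le k^2$, the probability is at most $2\rho q/\varphi(q)=O(\lambda\rho)$. If $q>k^2$, inclusion--exclusion over the $\omega(q)$ prime factors of $q$ bounds it by
\[
2\rho+O\big(2^{\omega(q)}/\varphi(q)\big)=2\rho+O(q^{-1/2})=O(\rho).
\]
This proves \eqref{eq:collision}.

Let $\beta_f$ be a bin nearest to $\theta_f$. Then $\psi(\theta_f-\beta_f)\ge4/\pi^2$ by \eqref{eq:peak}. Since $\psi(\theta)\le(2k\dist\theta)^{-2}$, we also have
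\[
\psi(\theta_g-\beta_f)\le\min\{1,(k\dist{\theta_g-\theta_f})^{-2}\}.
\]
Summing \eqref{eq:collision} over dyadic values of $\rho$ gives $\EE\,\ell(\beta_f)=O(\lambda)$. So there is $\Lambda_0=O(\lambda)$ such that, for each $f$, $\ell(\beta_f)\le\Lambda_0$ with probability at least $1/2$.

Let $G'$ consist of the rows of $G$ whose load is at most $\Lambda_0$, and put $X=G'^*G'$. By \eqref{eq:schur}, $\|X\|\le2\Lambda_0$. Averaging over $b$ removes the off-diagonal entries of $X$. Hence
\[
\EE X\succeq\tfrac12(4/\pi^2)^2\,\Id\succeq\tfrac1{13}\Id .
\]

\smallskip\noindent\emph{Step 2: many progressions.}
Take $r=\lceil C\lambda\log k\rceil$ independent pairs $(a_i,b_i)$, with $C$ a large absolute constant. By \ref{f:chernoff}, \eqref{eq:loads} and Markov's inequality, we can fix them so that
\begin{equation}\label{eq:fixed}
\frac1r\sum_iX_i\succeq\frac1{26}\Id,\qquad\sum_{i,\beta}\ell_i(\beta)^2\le36rk .
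\end{equation}
Define $Y:\CC^\JJ\to\CC^{2rk}$ by
\[
(Yc)_{ij}=\sqrt{2/(rk)}\;w_j\,x(b_i+a_ij).
\]
The unitary DFT of length $2k$ takes block $i$ of $Yc$ to $G_ic/\sqrt r$.

Clusters of nodes can make $\|Y\|$ large, which would slow down an iterative solver. We therefore treat the contents of the most heavily loaded bins as extra unknowns. Put $\Lambda=\max\{\Lambda_0,\sqrt{r/\eta}\}$. Let $\Pi$ be the orthogonal projection of $\CC^{2rk}$ that keeps, in the DFT of each block, the bins of load greater than $\Lambda$. It can be applied in $O(rk\log k)$ operations. By \eqref{eq:fixed} and \eqref{eq:schur},
\begin{gather}
\operatorname{rank}\Pi\le36\eta k,\nonumber\\
\tfrac1{26}\|c\|^2\le\|(\Id-\Pi)Yc\|^2\le2\Lambda\|c\|^2 .\label{eq:frame}
\end{gather}
As all loads are at most $k$, we also have $\|Y\|^2\le2k$.

Again by \eqref{eq:schur}, $\|Yc\|^2\le\sum_f\xi_f|c_f|^2$, where
\[
\xi_f=\frac1r\sum_{i,\beta}\ell_i(\beta)\,\psi(a_if/N-\beta).
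\]
By \eqref{eq:fixed}, $\sum_f\xi_f\le36k$. Let $\JJ'$ be the set that Lemma~\ref{lem:one} recovers from $\II_0$. Put
\[
\JJ_1=\{f\in\JJ':\xi_f\le36/\eta\},\qquad\KK=\JJ\setminus\JJ_1 .
\]
Then $|\KK|\le2\eta k$ and $|\JJ_1|\ge k/2$, and
\begin{equation}\label{eq:tame}
\|Yc\|^2\le(36/\eta)\|c\|^2\qquad(c\in\CC^{\JJ_1}).
\end{equation}
Let $A_1$ consist of the rows $\JJ_1$ of the matrix in Lemma~\ref{lem:one}, so that $\|A_1\|^2\le\Gamma/k$. If $\KK$ is empty, we take $R=A_1$ and are done. Assume that it is not.

\smallskip\noindent\emph{Step 3: discarding most of the samples.}
Consider the subspaces
\[
W=Y\CC^\KK+\operatorname{range}\Pi,\qquad U=Y\CC^\JJ+\operatorname{range}\Pi+\CC\mathbf 1,
\]
where $\mathbf 1$ is the all-ones vector. The real and imaginary parts of their vectors span real spaces of dimensions at most $76\eta k$ and $4k$. Apply \ref{f:dual} to these real spaces, with $m=4\lceil76\eta k\rceil\le308\eta k$. We get a diagonal matrix $S$ with at most $m$ nonzero entries and
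\begin{equation}\label{eq:sparsify}
\begin{aligned}
\|Sy\|^2&\ge\|y\|^2/4&&(y\in W),\\
\|Sy\|^2&\le\|y\|^2/\eta&&(y\in U).
\end{aligned}
\end{equation}
Taking $y=\mathbf 1$ shows that $\|S\|^2\le2rk/\eta$.

Let $\II'$ be the set of positions $b_i+a_ij$ at which $S$ is nonzero, and put $\II_R=\II_0\cup\II'$. Then $SY=Z\,E(\II',\JJ)$, where $Z$ copies and rescales samples. Each row of $Z$ has at most one nonzero entry, so $Z^*Z$ is diagonal.

To bound its entry at $t\in\II'$, take $c_f=e(-ft/N)$ on $\JJ_1$ and $c_f=0$ elsewhere. Then $x(t)=|\JJ_1|$. By \eqref{eq:sparsify} and \eqref{eq:tame},
\[
(Z^*Z)_{tt}\,|\JJ_1|^2\le\|SYc\|^2\le36\,|\JJ_1|/\eta^2 .
\]
Therefore
\begin{equation}\label{eq:Z}
\|Z\|^2\le72/(\eta^2k).
\end{equation}
This bound already accounts for positions that occur more than once.

\smallskip\noindent\emph{Step 4: solving for the coefficients on $\KK$.}
On the space $\CC^\KK\oplus\operatorname{range}\Pi$ define
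\[
\mathsf M(c,h)=S\big((\Id-\Pi)Yc+h\big).
\]
The vector in brackets lies in $W$, and its two terms are orthogonal. By \eqref{eq:frame} and \eqref{eq:sparsify}, the squared singular values of $\mathsf M$ lie in $[1/104,\,2\Lambda/\eta]$. For $c\in\CC^\KK$ we have
\begin{equation}\label{eq:embed}
SYc=\mathsf M(c,\Pi Yc),\qquad\|(c,\Pi Yc)\|\le2\sqrt k\,\|c\| .
\end{equation}

Put $\delta_1=\delta/(100\sqrt k)$. In $\mathsf M$, replace the $r$ Vandermonde blocks of $Y$ by their approximations from \ref{f:nufft}. Since $\|S\|\le k^{O(1)}$, we obtain $\tilde{\mathsf M}$ with $\|\tilde{\mathsf M}-\mathsf M\|\le\delta_1$, such that $\tilde{\mathsf M}$ and its adjoint take $O(rk\log(k/\delta))$ operations. The singular values of $\tilde{\mathsf M}$ lie in $[1/12,\,2\sqrt{\Lambda/\eta}\,]$.

Let $\tau=\eta/(4\Lambda)$ and $\nu=\lceil144\tau^{-1}\log(1/\delta_1)\rceil$. Then $\nu$ steps of Richardson iteration apply the matrix
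\[
\mathsf Q=\tau\sum_{0\le l<\nu}(\Id-\tau\tilde{\mathsf M}^*\tilde{\mathsf M})^l\,\tilde{\mathsf M}^* .
\]
The singular value decomposition of $\tilde{\mathsf M}$ shows that
\[
\|\mathsf Q\|\le12,\qquad\|\mathsf Q\tilde{\mathsf M}-\Id\|\le(1-\tau/144)^\nu\le\delta_1 .
\]
Hence $\|\mathsf Q\mathsf M-\Id\|\le13\delta_1$. Let $\mathsf Q_\KK$ be the component of $\mathsf Q$ in $\CC^\KK$. By \eqref{eq:embed},
\begin{equation}\label{eq:solve}
\|\mathsf Q_\KK SYc-c\|\le\delta\|c\|\qquad(c\in\CC^\KK).
\end{equation}

\smallskip\noindent\emph{Step 5: the decoder.}
For $y\in\CC^{\II_R}$, put $u=A_1y_{\II_0}$ and
\[
Ry=\big(u,\ \mathsf Q_\KK(Zy_{\II'}-SYu)\big)\in\CC^{\JJ_1}\oplus\CC^\KK .
\]
If $y=E(\II_R,\JJ)c$, then $u=c_{\JJ_1}$ and $Zy_{\II'}-SYu=SYc_\KK$. So \eqref{eq:solve} gives $\|R\,E(\II_R,\JJ)-\Id\|\le\delta$.

For arbitrary $y$ we have $\|u\|^2\le(\Gamma/k)\|y\|^2$. Also $\|SYu\|\le(6/\eta)\|u\|$, by \eqref{eq:sparsify} and \eqref{eq:tame}. With \eqref{eq:Z} and $\|\mathsf Q\|\le12$, this gives $\|R\|^2=O(\Gamma/(\eta^2k))$.

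By Lemma~\ref{lem:one} and \ref{f:exact}, the products with $A_1$, $SY$ and $E(\II_R,\JJ)$ take $O(rk\log^2k)$ operations. Since $\Lambda=O_\eta(\sqrt{\lambda\log k})$, the iteration takes
\[
O\big(\nu rk\log(k/\delta)\big)=O_\eta\big(k(\lambda\log k)^{3/2}\log^2(k/\delta)\big)
\]
operations. Both counts are within the stated bound.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor}}

Put $\eta=\varepsilon/312$. If $N\le(1+\varepsilon)k$, read all the samples and use the FFT, which has gain $1$. If $k<k_0$, use the matrix $A$ of Lemma~\ref{lem:one}, which reads $k$ distinct samples and has bounded size.

Otherwise, take $L$ from Lemma~\ref{lem:exact}. Take $R$ from Lemma~\ref{lem:stable}, with
\[
\delta=\min\big\{\tfrac12,\ (\sqrt k\,\|L\|)^{-1}\big\},
\]
so that $\log(k/\delta)=O_\eta(\log k)$. Let $\II=\II_L\cup\II_R$. Both sets contain $\II_0$, so
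\[
|\II|\le(1+4\eta)k+308\eta k=(1+\varepsilon)k .
\]
Extend $L$ and $R$ to $\II$ by zero columns, and define $D$ by \eqref{eq:correct}. Then $D$ is an exact decoder. By \eqref{eq:correctnorm},
\[
\gain(D)\le2k\big(\|R\|+k^{-1/2}\big)^2=O(\Gamma/\eta^2),
\]
which is $\exp(O(\varepsilon^{-14}))$. Applying $D$ takes one product with each of $L$, $E(\II_R,\JJ)$ and $R$, and so $O_\varepsilon(k\log^4k)$ operations in all.

For the corollary, write $x=x'+w$, where $x'\in\BB^\JJ$ has the coefficients $c_\JJ$. Since $D$ is exact, $\|\tilde c-c_\JJ\|=\|Dw_{\II+b}\|$. By Parseval's identity,
\[
\EE\,\|w_{\II+b}\|^2=|\II|\sum_{f\notin\JJ}|c_f|^2 .
\]
The bound follows from $|\II|\,\|D\|^2\le C(\varepsilon)$.\hfill$\blacksquare$

\end{document}
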